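# SHARP MEMORIZATION THRESHOLDS FOR TRAINING-TIME TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model that revisits a fixed dataset can fit it by learning what the examples share or by memorizing them. Training-time testing (T³) takes a temporary descent step on half of a batch and evaluates a gradient on the other half. For a cubic neuron, T³ is known to lower population risk at matched training loss, but the guaranteed gain is tiny. We determine its exact order. We then vary the nuisance strength and the output scale, and locate the transition from learning to memorization for each training rule, including its leading constant. Testing on other examples raises the threshold by an unbounded factor, while testing on the same examples lowers it. Consequently, at the same training loss, T³ can have arbitrarily small risk while both alternatives do essentially no better than predicting zero. The results cover random minibatches and Gaussian nuisance. With orthogonal nuisance, the separation from ordinary training persists for every data order and for learning rates within a constant factor of the stability limit.

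## 1 INTRODUCTION

When training data are reused, equal training losses can conceal very different predictors. Anonymous (2026) introduced T³ for this setting and analyzed it in a model with one shared signal and sample-specific nuisance. Their Theorem 1 compares ordinary training, testing on another example (*split*), and testing on the same example (*self*). With $n$ examples, temporary radius $\eta$, and training residual $r_*$, split beats self and self beats ordinary training. Each risk gap is at least $c\,r_*^5\eta/n^2$.

That theorem assumes single-example gradients, a cyclic schedule, orthogonal nuisance, very small learning rates, and a radius that shrinks with the target. It also leaves the size of the effect undetermined. We ask:

Q1: *How much can cross-example testing gain?*

We give matching upper and lower bounds in the original model (Theorem 1b). The gain over ordinary training exceeds the earlier guarantee by a factor of order at least $n/r_*^4$, although it still vanishes as $n$ grows. With stronger nuisance and a smaller output scale, the choice of rule decides whether the signal is learned at all (Theorem 1c). This separation does not require vanishing learning rates (Theorem 2).

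Anonymous (2026) also point out a mismatch between their theorem and their language-model experiments, in which self-testing is worse than ordinary training. This raises:

Q2: *Why can the same temporary step hurt when it is tested on its own examples?*

The step amplifies the gradient of every feature it moves, including the nuisance of the examples that produced it. We prove that self-testing falls behind ordinary training once this nuisance is strong enough (Theorem 1a). The model then has the ranking observed in the experiments.

## 2 Training-time testing in a signal–noise model

### 2.1 The model

Let $u_0,\dots,u_M$ be an orthonormal basis of $\mathbb R^{M+1}$. An example has a uniform label $y\in\{\pm1\}$ and patches $yu_0$ and $\xi$, in random order. The nuisance $\xi$ is independent of $y$, has strength $s>0$, and follows one of two laws:

- *Sparse:* $\xi$ is uniform on $\{\pm su_1,\dots,\pm su_M\}$.
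- *Gaussian:* $\xi\sim\mathcal N\big(0,\frac{s^2}{M}(\mathrm{Id}-u_0u_0^\top)\big)$.

The predictor is
$$
f_w(x_1,x_2)=h(w^\top x_1)+h(w^\top x_2),\qquad h(t)=\beta t+t^3,\qquad 0<\beta\le1 .
$$
After rescaling the weights, this is the neuron $t+t^3$ with its output multiplied by $\beta^{3/2}$. Put $\kappa(w)=h(w^\top u_0)$ and $N(w)=\mathbb E\,h(w^\top\xi)^2$. The population risk for the loss $\frac12(y-f_w)^2$ is
$$
R(w)=\tfrac12\big[(1-\kappa(w))^2+N(w)\big].\tag{1}
$$
The zero predictor has risk $1/2$. We reuse one iid sample $S$ of size $n$ and write $L_I$ for the mean loss on a subset $I$.

### 2.2 The update

Each step receives disjoint half-batches $I,J$ of size $m\le n/2$ and forms
$$
\phi=w-\eta\,\frac{\nabla L_I(w)}{\max\{\|\nabla L_I(w)\|_2,\epsilon\}} .
$$
Rule $D$ then sets $w^+=w-\frac{\alpha_D}{2}[\nabla L_I(w)+g_D]$, where
$$
g_{\rm ord}=\nabla L_J(w),\qquad g_{\rm split}=\nabla L_J(\phi),\qquad g_{\rm self}=\nabla L_I(\phi).
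$$
It stops at the first step $\tau_D$ with $L_S\le r_*^2/2$. We write $\kappa_D,N_D,R_D$ for the values there. Rule $D$ *beats* $D'$ if $\kappa_D>\kappa_{D'}$, $N_D<N_{D'}$, and $R_D<R_{D'}$.

**Schedules.** A *balanced* schedule consists of independent blocks of a common length at most $n^2$. In each block, the pair $(I,J)$ at a uniformly random position must be uniform over ordered pairs of disjoint $m$-sets. Examples are iid minibatches, random reshuffling, and, for $m=1$, a fixed cycle through all ordered pairs.

**Radii.** Let $\omega=1$ for split and $\omega=1+s^2/m$ for self. The radius is *admissible* for the rule if
$$
0<\eta\le\max\Big\{\frac{r_*}{16\sqrt\omega},\ \frac{\epsilon}{32\,\omega}\Big\}.\tag{2}
$$
Every radius is admissible for ordinary training, which does not use it.

**Notation.** The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. We set
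$$
\lambda=\frac{s^2}{n},\qquad \mu=\frac{s^2}{m}\ge2\lambda,\qquad \bar\eta=\frac{\eta}{\sqrt{1+\mu}},\qquad \Lambda=\eta\sqrt{\frac{m}{n\beta}} .
$$

## 3 When Cross-Example Testing Prevents Memorization

**Theorem 1** (Rankings, gaps, and thresholds at matched fit)**.** *Fix $n\ge2m\ge2$, $s,\eta>0$, $\beta\in(0,1]$, $r_*\in(0,1/2]$, $\epsilon\in(0,\beta/2]$, and $\rho\in(0,1)$. There is $\iota>0$, depending only on these parameters, with the following property.*

*Let $0<\alpha_D,\sigma\le\iota$. Let $M\ge n$ for sparse nuisance and $M\ge1/\iota$ for Gaussian nuisance. Draw $S$, a common initialization $w_0\sim\mathcal N(0,\sigma^2\mathrm{Id})$, and a balanced schedule independently. With probability at least $1-\rho-n(n-1)/(2M)$, every rule for which $\eta$ is admissible stops, with $r_*-C(1+\mu)\alpha_D\le\sqrt{2L_S}\le r_*$, and these rules satisfy (a)–(c).*

**(a) Ranking.** *Split beats both other rules. Self beats ordinary if $s^2\le m$. Ordinary beats self if $s^2\ge\min\{n,\,2\sqrt{nm/\beta}\}$.*

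**(b) Exact gaps.** *Let $\beta=1$ and $s^2\le n$, and put $\mathcal L=-\log\max\{r_*,\epsilon/\sqrt{1+\mu}\}$. Then*
$$
\begin{aligned}
R_{\rm ord}-R_{\rm split}&\asymp\lambda(r_*+\lambda)\,\bar\eta,\\
R_{\rm self}-R_{\rm split}&\asymp\lambda(r_*+\lambda)\,\bar\eta\mu\,\big(\lambda+\bar\eta\mu+\bar\eta\mathcal L\big).
\end{aligned}
$$
*If $s^2\le m$, then also $R_{\rm ord}-R_{\rm self}\asymp\lambda(r_*+\lambda)\bar\eta$.*

**(c) Thresholds.** *Let $\epsilon\le\beta r_*$ and $\delta\in(0,1/2]$, and define*
$$
s_{\rm self}^2=(nm^2)^{1/3},\qquad s_{\rm ord}^2=n,\qquad s_{\rm split}^2=\eta\sqrt{\frac{9nm}{8\beta}} .\tag{3}
$$
*For self and split assume $\Lambda\ge C/\delta^2$. For split also assume $n/m\ge C/\delta^2$. Then*
$$
s^2\le(1-\delta)s_D^2\quad\Longrightarrow\quad R_D\le\tfrac12r_*^2+C\delta^{-3}\beta^{3/2},\tag{4}
$$
$$
s^2\ge(1+\delta)s_D^2\quad\Longrightarrow\quad \min_{k\le\tau_D}R(w_{D,k})\ge\tfrac12-C\delta^{-3}\beta^{3/2}.\tag{5}
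$$
*If $s^2\le s_{\rm split}^2/3$, then $R_{\rm split}\le\frac12r_*^2+C\beta^{3/2}$ with no assumption on $\Lambda$ or $n/m$.*

*For (b) and (c) one may take $\iota=H^{-CE}$, where*
$$
H=\max\{n,s,s^{-1},\beta^{-1},r_*^{-1},\eta^{-1},\epsilon^{-1},\rho^{-1}\},\qquad E=1/\max\{r_*,\beta^{3/2}\}.
$$

The tolerance in (b) and (c) is therefore polynomial whenever $r_*$ or $\beta$ is held fixed. The proof is in Appendix A.

**The original setting.** Theorem 1 of Anonymous (2026) takes sparse nuisance, the cyclic schedule, $\beta=s=m=1$, $\epsilon=r_*/8$, and $\eta\le r_*/32$. This radius is admissible, so part (a) recovers their ranking. Part (b) replaces their lower bound $c\,r_*^5\eta/n^2$ by
$$
R_{\rm ord}-R_{\rm self}\asymp\frac\eta n\Big(r_*+\frac1n\Big),\qquad
R_{\rm self}-R_{\rm split}\asymp\frac\eta n\Big(r_*+\frac1n\Big)\Big(\frac1n+\eta\log\frac1{r_*}\Big).
$$
The radius also need not shrink with the target. With $\epsilon=1/2$, any $\eta\le1/128$ is admissible for all $r_*$, and split gains at least $c\eta/n^2$ over ordinary training however small $r_*$ is.

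**Learning against memorization.** Fix $n$, $m$, and $s^2\ge2n$. Choose a small target, then a radius $\eta\le r_*/(16\sqrt{1+\mu})$, and then a small $\beta$ with $\epsilon\le\beta r_*$. Parts (a) and (c) give
$$
R_{\rm split}\le\tfrac12r_*^2+C\beta^{3/2},\qquad R_{\rm self}>R_{\rm ord}\ge\tfrac12-C\beta^{3/2}.
$$
By (5), early stopping does not rescue ordinary training. Solving (3) for $n$ gives critical sample sizes $s^6/m^2$ for self and $s^2$ for ordinary training. Split learns from two examples at any nuisance strength once $\beta$ is small and at most $\eta^2/(4s^4)$.

**Why the thresholds differ.** Near the origin, every feature has slope about $\beta$. The temporary step moves features to where the slope is much larger. Held-out examples share only the signal with the first half-batch, so split amplifies the signal alone. Self also amplifies the nuisance, whose preactivation initially moves $\mu$ times as far as the signal's.

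The separation between split and ordinary training does not depend on small steps or random ordering.

**Theorem 2** (Large steps and arbitrary order)**.** *There are universal $c_0,C_0>0$ for which the following holds. Take sparse nuisance with distinct axes in $S$. Suppose that $2m$ divides $n$, $0<\eta\le r_*/16\le1/32$, $0<\epsilon\le\beta r_*/2$, and*
$$
C_0\,n\le s^2\le c_0\Lambda n,\qquad 0<\alpha_D\le c_0\,m/s^2 .
$$
*Use any sequence of epochs, each of which places every example in exactly one half-batch. Start from any $w_0$ with $|w_0^\top u_0|\le\sqrt\beta/3$ and $s|w_0^\top u_j|\le\sqrt\beta/3$ for $j\ge1$. Then split and ordinary training both stop, and*
$$
R_{\rm split}\le\tfrac12r_*^2+2\beta^{3/2},\qquad R_{\rm ord}\ge\tfrac12-2\beta^{3/2}.
$$

Since $s_{\rm split}^2=\sqrt{9/8}\,\Lambda n$, this covers the interval between the two thresholds up to constants. At an interpolator that uses only nuisance, the batch Hessian has an eigenvalue of at least $s^2/(2m)$. The allowed rates thus reach the order of the stability limit there. The proof is in Appendix B.

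## 4 Related work

**Training-time testing.** The closest result is Theorem 1 of Anonymous (2026). We take from it the base model, the three rules, and the comparison at matched fit. The symmetric reference trajectory, the slope comparison between split and self, and the arctangent invariant of ordinary training also come from that paper. The two-sided gaps, the reversal for self, the thresholds, the relative-error tracking, and the large-step result are added here.

**Signal learning and noise memorization.** Cao et al. (2022) locate, up to logarithmic factors, the transition between benign and harmful overfitting for gradient descent on two-patch data. Our Gaussian law is theirs. Chen et al. (2023) and Meng et al. (2023) show that an initial phase of sharpness-aware minimization or per-example gradient regularization can prevent memorization. These papers treat wider networks, logistic loss, and different updates. Viewing training as a race between superlinearly growing features follows Allen-Zhu & Li (2023) and Cao et al. (2022). Using the output scale to control feature learning follows Chizat et al. (2019).

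**Temporary steps and data splitting.** The T³ gradient is related to first-order MAML and Reptile (Finn et al., 2017; Nichol et al., 2018). Bai et al. (2021) and Saunshi et al. (2021) analyze train–validation splitting across many tasks, with adaptation at test time. Nexus (Chen et al., 2026) uses normalized inner steps to encourage gradient agreement in pretraining. Yoon & Loizou (2026) compare same-sample and independent-sample extragradient for monotone variational inequalities. Our results concern the population risk of a static predictor trained on one dataset.

## 5 Conclusion

The examples on which a temporary step is tested determine how much nuisance this model tolerates. Other examples raise the memorization threshold by a factor of order $\Lambda$, and the step's own examples lower it by a factor $(n/m)^{2/3}$. In the original weak-nuisance setting, all three risk gaps are now known up to universal constants.

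## OVERVIEW OF THE APPENDICES

Appendix A proves Theorem 1, first for averaged trajectories and then for the actual iterates. Appendix B proves Theorem 2 directly from the discrete updates. Appendix C states what the results leave open.

## A PROOF OF THEOREM 1

### A.1 Coordinates

Let $a=w^\top u_0$, $z_i=y_iw^\top\xi_i$, and $Z=(a,z_1,\dots,z_n)$. Since $h$ is odd, example $i$ has loss $r_i^2/2$, where $r_i=1-h(a)-h(z_i)$. The coefficients of $-\nabla L_I$ on the vectors $u_0,y_1\xi_1,\dots,y_n\xi_n$ are
$$
b^I_0(Z)=\frac{h'(a)}m\sum_{i\in I}r_i,\qquad b_i^I(Z)=\frac{r_ih'(z_i)}{m}\,\mathbf 1\{i\in I\}.
$$
Let $G$ be the Gram matrix of these vectors. A split step is exactly $Z^+=Z+\alpha V^G_{I,J}(Z)$, where
$$
V^G_{I,J}(Z)=\tfrac12G\big[b^I(Z)+b^J(Z')\big],\qquad
Z'=Z+\frac{\eta\,Gb^I(Z)}{\max\{(b^I(Z)^\top Gb^I(Z))^{1/2},\epsilon\}} .\tag{6}
$$
Self replaces $J$ by $I$, and ordinary training replaces $Z'$ by $Z$. Sparse nuisance with distinct axes has $G=G^0:=\operatorname{diag}(1,s^2,\dots,s^2)$.

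We repeatedly use that $\beta\le h'\le4$ on $[0,1]$, and the function
$$
\Phi(t)=\int_0^t\frac{du}{h'(u)}=\frac{\arctan(t\sqrt{3/\beta})}{\sqrt{3\beta}} .
$$

### A.2 Reference curves

Let $\bar V$ be the average of $V^{G^0}_{I,J}$ over all pairs. The reference trajectory solves $\dot{\bar Z}=\bar V(\bar Z)$ from zero. By symmetry, $\bar Z=(a,z,\dots,z)$. At such a state put
$$
r=1-h(a)-h(z),\quad A=h'(a),\quad B=h'(z),\quad q=\sqrt{A^2+\mu B^2},\quad \zeta=\min\Big\{\frac\eta q,\frac{\eta r}\epsilon\Big\}.
$$
We work in the region $a,z\ge0$, $r\ge r_*/2$. The examples in the second gradient see the coordinates
$$
(a',z')=\begin{cases}(a,\ z)&\text{ordinary},\\ (a+\zeta A,\ z)&\text{split},\\ (a+\zeta A,\ z+\zeta\mu B)&\text{self}.\end{cases}
$$
With $r'=1-h(a')-h(z')$, the reference equations are
$$
\dot a=\tfrac12\big[rA+r'h'(a')\big],\qquad \dot z=\tfrac\lambda2\big[rB+r'h'(z')\big].\tag{7}
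$$

Cauchy–Schwarz and $A,B\le4$ bound $(a'-a)+(z'-z)$ by $\min\{\eta\sqrt\omega,\,4\omega\eta r/\epsilon\}$. By (2), this is at most $r/8$. On the segment from $(a,z)$ to $(a',z')$, both coordinates are at most $1$ while the residual is positive, so the residual falls by at most $4\cdot r/8$. Hence
$$
(a'-a)+(z'-z)\le r/8,\qquad r/2\le r'\le r,\qquad a',z'\le1.\tag{8}
$$
Both coordinates therefore increase, and $-\dot r=A\dot a+B\dot z\ge\beta^2r/2$. The trajectory reaches $r=r_*/2$ at a time $T\le2\beta^{-2}\log(2/r_*)$. Let $(a_D,z_D)$ be its position when $r=r_*$.

**Slopes.** Expanding the quadratic $h'$ gives $h'(a+\zeta A)=A(1+\Gamma_a)$ and $h'(z+\zeta\mu B)=B(1+\Gamma_z)$, where
$$
\Gamma_a=6\zeta a+3\zeta^2A,\qquad \Gamma_z=6\zeta\mu z+3\zeta^2\mu^2B .
$$
Let $p_D=r'/(r+r')\in[1/3,1/2]$. Then (7) becomes
$$
\frac{dz}{da}=\lambda\frac BA\varrho_D,\qquad
\varrho_{\rm ord}=1,\quad \varrho_{\rm split}=\frac1{1+p_{\rm split}\Gamma_a},\quad \varrho_{\rm self}=\frac{1+p_{\rm self}\Gamma_z}{1+p_{\rm self}\Gamma_a}.\tag{9}
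$$
In particular, $\Phi(z)=\lambda\Phi(a)$ on the ordinary curve.

**Comparison at equal fit.** Parameterize each curve by its fit $F=1-r$, and let $\nu=h(z)$. Then
$$
\frac{d\nu}{dF}=P_D(F,\nu):=\frac{\lambda B^2\varrho_D}{A^2+\lambda B^2\varrho_D}.
$$
The function $P_D$ is Lipschitz on the triangle $0\le\nu\le F\le1-r_*/2$. Subtracting the equations of two rules and using an integrating factor gives
$$
\Delta_{D',D}:=h(z_{D'})-h(z_D)=h(a_D)-h(a_{D'})=\int_0^{1-r_*}(P_{D'}-P_D)\,\exp\Big(\int_F^{1-r_*}\vartheta\Big)\,dF.\tag{10}
$$
Here $P_{D'}-P_D$ is evaluated at a common state, along either one of the two curves. The coefficient $\vartheta$ is a difference quotient in $\nu$ of the other rule's $P$.

### A.3 The ranking

The sign of $P_{D'}-P_D$ is that of $\varrho_{D'}-\varrho_D$. Clearly $\varrho_{\rm split}<1$. Also $p_{\rm split}\ge p_{\rm self}$, so
$$
\varrho_{\rm self}-\varrho_{\rm split}=\frac{p_{\rm self}\Gamma_z}{1+p_{\rm self}\Gamma_a}+\frac{(p_{\rm split}-p_{\rm self})\Gamma_a}{(1+p_{\rm self}\Gamma_a)(1+p_{\rm split}\Gamma_a)}>0.\tag{11}
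$$
By (10), $\Delta_{\rm ord,split}$ and $\Delta_{\rm self,split}$ are positive.

We compare self and ordinary along the ordinary curve. If $\mu\le1$, then $\lambda\le1/2$, and concavity of $\Phi$ on $[0,\infty)$ gives $z\le a/2$. Thus
$$
3\zeta a\le\Gamma_a-\Gamma_z\le\Gamma_a,\tag{12}
$$
and $\Delta_{\rm ord,self}>0$.

If $\lambda\ge1$, then $z\ge a$. If $\beta\lambda\mu\ge4$, then $z\ge\beta\Phi(z)\ge\beta\lambda a/4\ge a/\mu$. In both cases $\mu>1$ and $\mu z\ge a$, so $\mu^2B>A$ and $\Gamma_z>\Gamma_a$. Hence $\Delta_{\rm self,ord}>0$.

### A.4 Two-sided gaps

Let $\beta=1$ and $\lambda\le1$, so that $A,B\in[1,4]$. By (8), $\zeta/r\le1/8$ for split, and $\zeta(1+\mu)/r\le1/8$ for self. Therefore $\varrho_D\asymp1$, $P_D\asymp\lambda$, and $1-P_D\asymp1$. On every curve,
$$
a\asymp F,\qquad z\asymp\lambda F,\qquad P_{D'}-P_D\asymp\lambda(\varrho_{D'}-\varrho_D),\qquad \zeta\asymp\bar\eta\min\Big\{1,\frac{r\sqrt{1+\mu}}\epsilon\Big\}.
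$$
In particular, $\zeta\asymp\bar\eta$ for $F\le1/2$.

At fixed $F$, the residual $r$ is fixed, and $a,z,A,B,\log\zeta$ are $C$-Lipschitz in $\nu$. So are the amplifications $\Gamma_a,\Gamma_z$ used by the rule. The same holds for $r'/r$, because $h(t+d)-h(t)=d(1+3t^2+3td+d^2)$ and each displacement $d$ has $d/r$ bounded and $C$-Lipschitz. Hence $|\vartheta|\le C$ in (10), and for each ranked pair
$$
\Delta_{D',D}\asymp\lambda\int_0^{1-r_*}(\varrho_{D'}-\varrho_D)\,dF .
$$

Since $1-\varrho_{\rm split}\asymp\Gamma_a\asymp\zeta(F+\zeta)$, we obtain $\Delta_{\rm ord,split}\asymp\lambda\bar\eta$. When $\mu\le1$, (12) similarly gives $\Delta_{\rm ord,self}\asymp\lambda\bar\eta$.

For the remaining pair, $r'_{\rm split}-r'_{\rm self}\asymp\zeta\mu$, so $p_{\rm split}-p_{\rm self}\asymp\zeta\mu/r$. By (11),
$$
\varrho_{\rm self}-\varrho_{\rm split}\asymp\zeta\mu(\lambda F+\zeta\mu)+\mu\zeta^2\,\frac{F+\zeta}{r}.
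$$
The first term has integral of order $\bar\eta\mu(\lambda+\bar\eta\mu)$. For the second, put $r_0=\exp(-\mathcal L)\le1/2$. The range $r\ge r_0$ contributes order $\mu\bar\eta^2\mathcal L$, since $\int_{r_0}^1(1-r)\,dr/r\asymp\mathcal L$. The range $r_*\le r<r_0$ contributes at most $C\mu\bar\eta^2$, since there $\zeta\le C\bar\eta r/r_0$. Thus
$$
\Delta_{\rm self,split}\asymp\lambda\bar\eta\mu\,(\lambda+\bar\eta\mu+\bar\eta\mathcal L).
$$

### A.5 The thresholds

**Lemma 3.** *Under the assumptions of Theorem 1(c), the hypothesis of (4) implies $z_D\le2\sqrt\beta/\delta$, and that of (5) implies $a_D\le2\sqrt\beta/\delta$. If $s^2\le s^2_{\rm split}/3$, then $z_{\rm split}\le4\sqrt\beta$ without the assumptions on $\Lambda$ and $n/m$.*

*Proof.* For $r\ge r_*$ we have $rq\ge\beta r_*\ge\epsilon$, so $\zeta=\eta/q$. In this proof, $x$ and $y$ denote rescaled coordinates:
$$
x=a\sqrt{3/\beta},\quad y=z\sqrt{3/\beta},\quad X=1+x^2,\quad Y=1+y^2,\quad \theta=\eta\sqrt{3/\beta}=\Lambda\sqrt{3n/m}.
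$$
Put $\gamma=s^2/s_D^2$. Let $\Psi_j(x)$ be $\int_0^x(1+u^2)^{-j}du$ divided by its limit at infinity. These limits are $\pi/2$, $\pi/4$, and $3\pi/16$ for $j=1,2,3$.

We have $\Psi_j\ge\Psi_1$, because the ratio of their densities is nonincreasing. So $\Psi_j(x)\le1-\delta/4$ implies $x\le\cot(\pi\delta/8)\le3/\delta$. It suffices to prove such a bound for $y$ below the threshold and for $x$ above it.

Equation (9) reads $dy/Y=\lambda\varrho_D\,dx/X$. Define
$$
\Gamma_a^0=\frac{\theta^2X}{X^2+\mu Y^2},\qquad \Gamma_z^0=\frac{\theta^2\mu^2Y}{X^2+\mu Y^2}.
$$
For either subscript, with $e=\delta/4$,
$$
\Gamma^0\le\Gamma\le\Gamma^0+2\sqrt{\Gamma^0}\le(1+e)\Gamma^0+1/e.\tag{13}
$$
For $p\ge1/3$, write $1/(1+p\Gamma^0)$ as a fraction with numerator $X^2+\mu Y^2$ and bound its two terms separately. Dropping terms from the denominator and using AM–GM gives
$$
\frac1{1+p\Gamma_a}\le\frac X{x^2+\theta^2/3}+\min\Big\{\frac{\mu Y^2}{p\theta^2X},\frac{\sqrt\mu\,Y}{\theta\sqrt X}\Big\},\qquad
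\frac1{1+p\Gamma_z}\le\frac Y{y^2+\mu\theta^2/3}+\frac X{\theta\mu\sqrt Y}.\tag{14}
$$

**Ordinary.** Here $\Psi_1(y)=\gamma\Psi_1(x)$, which proves both claims.

**Self.** Here $\gamma^3=\lambda\mu^2$ and $\lambda\sqrt\mu=\gamma^{3/2}\sqrt{m/n}$. By (13), with $p=p_{\rm self}$,
$$
\varrho_{\rm self}\le(1+e)\frac{\mu^2Y}X+\frac{2/e}{1+p\Gamma_a},\qquad
\frac1{\varrho_{\rm self}}\le(1+e)\frac X{\mu^2Y}+\frac{2/e}{1+p\Gamma_z}.
$$
Combining these with (14) and $X,Y\ge1$ yields
$$
\frac{dy}{Y^2}\le\Big[\frac{(1+e)\gamma^3}{X^2}+\frac{2\lambda}e\Big(\frac1{x^2+\theta^2/3}+\frac{\sqrt\mu}{\theta X^{3/2}}\Big)\Big]dx,
$$
$$
\frac{dx}{X^2}\le\Big[\frac{1+e}{\gamma^3Y^2}+\frac2{e\lambda}\Big(\frac1{y^2+\mu\theta^2/3}+\frac1{\theta\mu Y^{3/2}}\Big)\Big]dy .
$$
Integrate along the curve and extend the right-hand integrals to infinity. If $\gamma\le1-\delta$, then $\lambda\le1$ and $\lambda\sqrt\mu\le1$, so
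$$
\Psi_2(y)\le(1+e)\gamma^3+C/(e\Lambda).
$$
If $\gamma\ge1+\delta$, then $\mu\ge1$ and $\theta\lambda\sqrt\mu\ge\Lambda$, so
$$
\Psi_2(x)\le(1+e)\gamma^{-3}+C/(e\Lambda).
$$
In each case the first term is at most $1-\delta/2$, and the assumption on $\Lambda$ makes the second at most $\delta/4$.

**Split.** Here $\lambda\mu/\theta^2=3\gamma^2/8$, $\lambda/\theta=\gamma\sqrt{3m/(8n)}$, and $\lambda\ge\gamma\Lambda$. Since $\epsilon\le r_*$, admissibility means $\eta\le r_*/16$. Thus
$$
\frac{r-r'}{r'}\le\frac{8\zeta A}{r}\le\frac{X}{\sqrt\mu},\qquad\text{and so}\qquad \frac1{p_{\rm split}}=2+\frac{r-r'}{r'}\le2+\min\Big\{1,\frac X{\sqrt\mu}\Big\}.
$$
The first bound in (14) gives
$$
\frac{dy}{Y^3}\le\Big[\frac\lambda{x^2+\theta^2/3}+\frac{3\gamma^2}{8X^2}\Big(2+\min\Big\{1,\frac X{\sqrt\mu}\Big\}\Big)\Big]dx .
$$
Integrating and dividing by $3\pi/16$,
$$
\Psi_3(y)\le\gamma\sqrt{8m/n}+\gamma^2\big(1+\min\{1/2,\mu^{-1/2}\}\big).
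$$
For $\gamma\le1/3$ this is at most $5/6<7/8$, using only $m\le n/2$. That proves the last claim of the lemma and the first claim in this range. For $1/3\le\gamma\le1-\delta$, we have $\mu\ge\Lambda/3$. The assumptions on $\Lambda$ and $n/m$ then make the bound at most $1-\delta/4$.

Finally, (13), $p_{\rm split}\le1/2$, and $\Gamma_a^0\le\theta^2X/(\mu Y^2)$ give
$$
\frac{dx}{X^2}=\frac{1+p_{\rm split}\Gamma_a}{\lambda XY}\,dy\le\Big[\frac{2}{e\lambda Y}+\frac{4(1+e)}{3\gamma^2Y^3}\Big]dy .
$$
Hence $\Psi_2(x)\le(1+e)\gamma^{-2}+4/(e\lambda)$. For $\gamma\ge1+\delta$ this is at most $1-\delta/4$. □

### A.6 Random minibatches, initialization, and Gaussian nuisance

For sparse nuisance, set $\varphi(z)=h(z)^2$ and $\psi(v)=v$. For Gaussian nuisance, set $\varphi(z)=z^2$ and $\psi(v)=\beta^2v+6\beta v^2+15v^3$.

**Lemma 4.** *Let $0<\varepsilon\le1/H$ and $\iota=\varepsilon^{CE}$, with $C$ sufficiently large. With the probability in Theorem 1, every rule with admissible radius stops and obeys the stated bounds on $\sqrt{2L_S}$. Moreover:*

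1. *The signal coordinate lies in $[-\varepsilon,a_D+\varepsilon]$ through step $\tau_D$ and ends within $\varepsilon$ of $a_D$.*
2. *$N_D=\psi(v_0+\frac nMU_D)$, where $U_D\ge0$, $|U_D-\varphi(z_D)|\le\varepsilon$, and $v_0\in[0,\varepsilon]$ is common to all rules.*

*Proof.* **Data and initialization.** No rule changes the component $w_\perp$ of $w_0$ orthogonal to all training patches.

For sparse nuisance, the axes are distinct except with probability $n(n-1)/(2M)$. In that case $G=G^0$ and $N=\psi(v_0+\frac nMU)$, with $U=n^{-1}\sum_ih(z_i)^2$ and $v_0=N(w_\perp)$.

For Gaussian nuisance, $\mathbb E\|G-G^0\|_F^2\le2n^2s^4/M$. Gaussian moments give the same formula for $N$, with $v_0=s^2\|w_\perp\|^2/M$ and $U=(s^2/n)\,\mathbf z^\top G_*^{-1}\mathbf z$. Here $\mathbf z=(z_1,\dots,z_n)$ and $G_*$ is the nuisance block of $G$.

Write $Z_k$ for the $k$th iterate. Under both laws, $\mathbb E\|Z_0\|^2$ and $\mathbb Ev_0$ are at most $H^C\sigma^2$. By Markov's inequality, outside a further event of probability $\rho/2$,
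$$
\|G-G^0\|_F+\|Z_0\|+v_0\le H^C\sqrt\iota.\tag{15}
$$

**Additive errors.** Fix a rule with rate $\alpha$, and put $\bar Z_k=\bar Z(k\alpha)$. For $Z$ in the cube $[-2,2]^{n+1}$ and $\|G-G^0\|_F\le1$, the field (6) is bounded by $H^C$ and is $H^C$-Lipschitz in $(Z,G)$. Indeed, it is built from polynomials and $\max\{b^\top Gb,\epsilon^2\}^{-1/2}$. Also $T\le H^C$.

We claim that, outside an event of probability $\rho/6$,
$$
\Big\|Z_k-\bar Z_k-\alpha\sum_{j<k}\big[\bar V(Z_j)-\bar V(\bar Z_j)\big]\Big\|_\infty\le H^C\sqrt\iota\tag{16}
$$
for all $k\le T/\alpha$ such that $Z_0,\dots,Z_{k-1}$ lie in the cube. Initialization and the replacement of $G$ by $G^0$ are controlled by (15). Replacing the reference integral by its Riemann sum costs $H^C\alpha$.

The remaining term is $\alpha\sum_{j<k}(V^{G^0}_{I_j,J_j}-\bar V)(Z_j)$. Freeze $Z_j$ at the start of its block and discard the last incomplete block, at total cost $H^C\alpha$. Assign the value zero to blocks that start outside the cube. Because the schedule is balanced, the block sums are martingale differences. There are at most $T/\alpha$ of them, each of norm at most $H^C\alpha$. Doob's $L^2$ inequality bounds all partial sums by $H^C\sqrt\alpha$ with probability at least $1-\rho/6$. This proves (16), and we take a union bound over the rules.

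**Relative errors.** Let $e_k$ be the smallest number such that
$$
|Z_{k,i}-\bar Z_{k,i}|\le e_k(\sqrt\beta+\bar Z_{k,i})\quad\text{for every coordinate }i .
$$
We show that if $e_k\le cr_*$, then, with $r=r(k\alpha)$,
$$
\big|V^{G^0}_{I,J}(Z_k)_i-V^{G^0}_{I,J}(\bar Z_k)_i\big|\le C\,\frac{e_k}r\,V^{G^0}_{I,J}(\bar Z_k)_i .\tag{17}
$$
For $t\in[0,1]$ and $e\le1$, changing $t$ by at most $e(\sqrt\beta+t)$ changes $h'(t)$ by a factor $1+O(e)$. Each residual $r_i$ is within $O(e_k)$ of $r$. The entries of $b^I$ therefore have relative error $O(e_k/r)$. Since $G^0$ is diagonal, so do the normalizer in (6) and each entry of the temporary displacement.

By (8), the reference displacements of the coordinates read by the second gradient are at most $r/8$. The errors in these coordinates of $Z'$ are thus both $O(e_k)$ and $O(e_k/r)(\sqrt\beta+\bar Z'_i)$. The first bound and $r'\ge r/2$ control the residuals at $Z'$, and the second controls $h'$ there. So the coefficients of the second gradient also have relative error $O(e_k/r)$. All reference coefficients are nonnegative, and (17) follows.

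Average (17) over pairs and insert it in (16). The weights $\sqrt\beta+\bar Z_{k,i}$ increase with $k$. As long as the earlier errors are at most $cr_*$, we obtain
$$
e_k\le H^C\sqrt\iota+C\alpha\sum_{j<k}\Omega(j\alpha)\,e_j,\qquad
\Omega=\frac1r\Big(\frac{\dot a}{\sqrt\beta+a}+\frac{\dot z}{\sqrt\beta+z}\Big).
$$
Using either $r\ge r_*/2$ or $\dot a+\dot z\le-\dot r/\beta$ gives
$$
\int_0^T\Omega\,dt\le\min\Big\{\frac4{r_*}\log(1+\beta^{-1/2}),\ \beta^{-3/2}\log\frac2{r_*}\Big\}\le CE\log H .
$$
Since $\Omega$ is $H^C$-Lipschitz, its Riemann sums exceed this bound by at most $1$. Discrete Grönwall now gives $e_k\le H^{CE}\sqrt\iota$. For our choice of $\iota$ this is below $cr_*$, which also keeps $Z_k$ in the cube. By induction, the bound holds for all $k\le T/\alpha$.

**Stopping.** We have $|\sqrt{2L_S(w_k)}-r(k\alpha)|\le Ce_k$. Since $r(0)=1$ and $r(T)=r_*/2$, it follows that $1\le\tau_D\le T/\alpha$. Applying the estimate at $\tau_D-1$ and $\tau_D$ gives $|r(\tau_D\alpha)-r_*|\le H^{CE}\sqrt\iota$.

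Both reference coordinates are monotone and $h'\ge\beta$. At time $\tau_D\alpha$ they are therefore within $|r(\tau_D\alpha)-r_*|/\beta$ of $(a_D,z_D)$. Together with (15) and the formulas for $U$, this proves claims 1 and 2.

By (8), (15), and (17), one step changes each coordinate by at most $C(1+\mu)\alpha$. This gives the lower bound on $\sqrt{2L_S}$ at the stop. □

### A.7 Completing the proof

**(a)** The reference gaps in A.3 are positive and depend only on the fixed parameters. The functions $h,\varphi,\psi$ are strictly increasing on $[0,\infty)$. For sufficiently small $\varepsilon$, Lemma 4 therefore gives the strict orderings of $\kappa_D$ and $N_D$, with $\kappa_D<1$. The risk ordering follows from (1).

**(b)** Each gap $\Delta=\Delta_{D',D}$ in A.4 is at least $H^{-C}$, and $z_D,z_{D'}\asymp\lambda$. Thus $\varphi(z_{D'})-\varphi(z_D)\asymp\lambda\Delta$. Take $\varepsilon=H^{-C}$ with a sufficiently large exponent. Lemma 4 gives
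$$
\kappa_D-\kappa_{D'}\asymp\Delta,\qquad 2-\kappa_D-\kappa_{D'}\asymp r_*+\lambda,\qquad 0<N_{D'}-N_D\le C\lambda\Delta .
$$
By (1), $R_{D'}-R_D\asymp(r_*+\lambda)\Delta$.

**(c)** Take $\varepsilon\le H^{-2}\le\beta^{3/2}$. Below the threshold, Lemma 3 gives $h(z_D)\le C\delta^{-3}\beta^{3/2}$. Under either law $\psi(\varphi(z))\le15h(z)^2$, so Lemma 4 gives
$$
|1-\kappa_D|\le r_*+h(z_D)+C\varepsilon,\qquad N_D\le15h(z_D)^2+C\varepsilon .
$$
Since $h(z_D)\le1$, this proves (4) and the final claim of (c). Above the threshold, the two lemmas give $\kappa\le C\delta^{-3}\beta^{3/2}$ at every step through $\tau_D$. Then (5) follows from $R\ge\frac12-\kappa$. □

## B PROOF OF THEOREM 2

The constants $c,C$ below do not depend on $c_0,C_0$. We take $c_0$ small and $C_0\ge1$ large. The hypotheses imply
$$
\alpha\le\alpha\lambda\le\alpha\mu\le c_0,\qquad \lambda\sqrt\beta\le c_0\eta,\qquad \lambda\mu\beta\le c_0^2\eta^2 .\tag{18}
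$$
Call a coordinate $t$ *small* if $|t|\le\sqrt\beta$. A small coordinate has $h'(t)\le4\beta$ and $|h(t)|\le2\beta^{3/2}\le r_*/100$.

We need two facts about $\Phi$. First, $\Phi(\sqrt\beta)-\Phi(\sqrt\beta/3)=\pi/(6\sqrt{3\beta})$. A coordinate is therefore small whenever its $\Phi$-value is within $1/(4\sqrt\beta)$ of its initial value. Second, $h'(t+uh'(t))/h'(t)=1+6ut+3u^2h'(t)$. For $|t|\le2$ and $|u|\le c$, integration shows that
$$
\Phi(t+uh'(t))-\Phi(t)\ \text{ lies between } u/2 \text{ and } 2u.\tag{19}
$$

### B.1 Ordinary training memorizes

A visit to example $i$ adds $\frac{\alpha\mu}2r_ih'(z_i)$ to $z_i$. Consider the steps taken while $a$ is small. By (18) and induction, each visit replaces $h(z_i)$ by a convex combination of $h(z_i)$ and $1-h(a)$. Thus $h(z_i)\in[-r_*/100,\,1+r_*/100]$ and $|z_i|,|r_i|\le2$. Once $h(z_i)\ge1-r_*/2$, this inequality persists and $|r_i|\le r_*$.

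While $h(z_i)\le1/2$, we have $r_i\ge1/4$, so (19) shows that a visit raises $\Phi(z_i)$ by at least $\alpha\mu/16$. The range of $\Phi$ has length below $2/\sqrt\beta$. While $1/2<h(z_i)<1-r_*/2$, we have $r_i\ge r_*/4$ and $h'(z_i)\ge h(z_i)/z_i\ge1/2$. A visit then raises $z_i\in(0,1)$ by at least $\alpha\mu r_*/16$.

Since $\sqrt\beta\le r_*$, the target is met within $C/(\alpha\mu\sqrt\beta)$ epochs, provided $a$ stays small. These epochs contain at most $C/(\alpha\lambda\sqrt\beta)$ steps. By (19), each changes $\Phi(a)$ by at most $4\alpha$. The total change is at most $C/(\lambda\sqrt\beta)$, which is below $1/(4\sqrt\beta)$ when $C_0$ is large. Hence $a$ stays small through the stop, and
$$
R_{\rm ord}\ge\tfrac12-|h(a)|\ge\tfrac12-2\beta^{3/2}.
$$

### B.2 Split learns the signal

Let $k_*$ be the first step at which the target is met or some $z_i$ is not small. Put $r=1-h(a)$ and $A=h'(a)$. We show inductively that $a$ increases and $r$ stays positive through step $k_*$.

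At a step before $k_*$ with $r>0$, the target has not been met. Hence $r\ge0.99r_*$, and every $r_i$ lies in $[0.98r,1.02r]$. The signal component of $-\nabla L_I$ is at least $0.98rA\ge\epsilon$, and its nuisance component has norm at most $5r\beta\sqrt\mu$. The temporary displacement $d$ of $a$ therefore satisfies
$$
\frac{c\,\eta A}{A+\beta\sqrt\mu}\le d\le\eta .
$$
The nuisance coordinates of $J$ are not displaced. Their examples' residuals fall by at most $5\eta$, and so lie in $[r/2,1.02r]$. Using $a^2+(a+d)^2\ge d^2/2$, we get
$$
c\alpha r(A+d^2)\le a^+-a\le C\alpha r .
$$
The upper bound gives $r^+\ge(1-C\alpha)r>0$, completing the induction.

The lower bound implies $a^+-a\ge c\alpha/W(a)$, where
$$
W(a)=\frac1{a^2+\eta^2}+\frac{\mu\beta^2}{\eta^2h'(a)^2}+\frac1\eta .
$$
When $r\ge1/2$, the first term covers $A\ge\beta\sqrt\mu$ and the second covers $A<\beta\sqrt\mu$. When $r<1/2$, the third term applies, because $A\ge1/2$ and $r\ge\eta$.

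Cut $[-\sqrt\beta,1]$ into $[-\sqrt\beta,\sqrt\beta]$ and at most $C\log(2/\beta)$ dyadic intervals. On each piece $W$ varies by a bounded factor. The number of steps that start in a piece is thus at most $1+C\alpha^{-1}\int W$, with the integral taken over that piece. Summing,
$$
\alpha k_*\le C\Big(\frac1\eta+\frac{\mu\sqrt\beta}{\eta^2}+\alpha\log\frac2\beta\Big).
$$

During these steps, each example is visited at most $1+2mk_*/n$ times. By (19), a visit in either half changes $\Phi(z_i)$ by at most $2\alpha\mu$. By (18), the total change is at most
$$
2\alpha\mu+4\lambda\alpha k_*\le\frac{Cc_0}{\sqrt\beta}<\frac1{4\sqrt\beta}.
$$
Every $z_i$ is therefore still small at $k_*$, so $k_*=\tau_{\rm split}$.

At this step $|1-\kappa|\le r_*+2\beta^{3/2}$. The unobserved nuisance coordinates have not moved, so $N\le4\beta^3$. Since $r_*\le1/2$ and $\beta$ is small, (1) gives $R_{\rm split}\le\frac12r_*^2+2\beta^{3/2}$. □

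## C INTERPRETATION AND SCOPE

**What the separation needs.** The reversal between self and ordinary training already occurs for the original activation, $\beta=1$. The thresholds for self and split require a small output scale. In the original setting $\beta=s=m=1$, Theorem 1(b) rules out any gap larger than $C\eta/n$ at radii admissible for all three rules.

**What remains open.** The model has one neuron and uses plain SGD. Nuisance patches are orthogonal to the signal, and the dimension requirement makes Gaussian patches nearly orthogonal to one another. Strongly correlated nuisance is not covered. The exact constants in (3) are proved for small learning rates, and Theorem 2 treats neither self-testing nor Gaussian nuisance. We do not analyze radii beyond (2), ascent steps, or random steps. The results give a mechanism that produces the experimentally observed ranking, but they do not show that this mechanism operates in Transformers.
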